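\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Error Bounds, Uniform in the Regularization, for\\ Optimal Transport-Guided Conditional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal transport-guided conditional score-based diffusion model (OTCS) of Gu, Yang, Sun and Xu samples from the conditional plan of $L_2$-regularized optimal transport, using inexact dual potentials. Existing bounds on the resulting error degenerate as the regularization $\epsilon$ tends to zero. We prove bounds that are uniform in $\epsilon$ and in the target distribution, hold for arbitrary bounded potentials, and have constants polynomial in the dimension. Let the source density be bounded above and below on a convex body, and let $r$ be the $L_1$-norm of the dual gradient. For every smooth, uniformly twisted cost, the expected $W_1$ error of the conditional plan is $O(r\log(1/r))$. For the quadratic cost and a Lipschitz density, the expected $W_1$ error is $O(r\sqrt{\log(1/r)})$ and the expected $W_2$ error is $O(\sqrt r)$. These two orders are optimal, including the factor $\sqrt{\log(1/r)}$ in dimension at least two. For the quadratic cost we also bound the $W_1$ error by the square root of the dual gap, with an explicit constant free of $\epsilon$. These estimates give a guarantee for OTCS that does not deteriorate as $\epsilon\to0$.
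\end{abstract}

\section{Introduction}

Conditional score-based diffusion models (SBDMs) are normally trained on pairs. When pairs are missing, OTCS~\cite{gu} obtains them from $L_2$-regularized optimal transport (OT). It learns two dual potentials, forms a conditional plan from them, and trains a diffusion model on that plan. The main theorem of Gu et al.~\cite[Theorem~2]{gu} bounds the expected Wasserstein distance between the generated law and the optimal conditional plan by a transport term and two diffusion terms. Following Daniels et al.~\cite{daniels}, the transport term is a gradient norm divided by a strong convexity constant. The regularizer supplies a constant of order $\epsilon$, and the image experiments of~\cite{gu} use $\epsilon=10^{-5}$ and $10^{-7}$. Recent error bounds and stability theorems for $L_2$-regularized OT~\cite{pl,stab} also contain negative powers of $\epsilon$.

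This paper determines how the error of the conditional plan depends on the error of the potentials when $\epsilon$ may be arbitrarily small. There are two difficulties: 1) the convexity supplied by the regularizer disappears with $\epsilon$, and 2) the target is typically a data set, so the regularity theory of transport maps is unavailable, and a small error in the marginal can shift mass along a long chain of data points.

For the first difficulty, we replace the convexity of the regularizer by the geometry of the source. The derivative of the conditional plan with respect to the potential is a graph Laplacian on the target. The same Laplacian gives the derivative with respect to the condition. Integration by parts in the condition then yields a Sobolev inequality free of $\epsilon$, and from it an $L_1$ error bound for the potential.

For the second difficulty, we join the learned and the optimal potential to their pointwise maximum by monotone paths. A divergence identity controls the squared lengths of the jumps that mass makes along any such path. One path gives a $W_1$ bound, and another, along which mass jumps at most once, gives a $W_2$ bound. A target made of nested polygons shows that the resulting factor $\sqrt{\log(1/r)}$ is necessary. A separate Gaussian comparison argument gives the bound in terms of the dual gap.

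\section{Background}

\subsection{Conditional SBDMs}\label{sec:sbdm}

Let $p$ be the law of the condition $x\in\R^d$. An unadorned $\E$ is the expectation over $x\sim p$. Let $\hat\pi_x$ be a probability kernel with values in the closed ball $B(0,\kappa)\subset\R^D$. We use the VE or VP forward equation $\dif y_t=f(y_t,t)\dif t+g(t)\dif\mathbf w$ of~\cite{song}. Given $y_0$, the state $y_t$ is Gaussian with mean $\alpha_ty_0$ and covariance $\sigma_t^2\mathbf I$. Write $p_t(\cdot|x)$ for the law of $y_t$ when $y_0\sim\hat\pi_x$.

The sampler runs $\dif y_t=[f(y_t,t)-g(t)^2s_\theta(y_t;x,t)]\dif t+g(t)\dif\bar{\mathbf w}$ from $y_T\sim p_{\rm prior}$ down to a time $\tau>0$, and projects the result onto $B(0,\kappa)$. Its output law is $p^{\rm sde}_x$. We take $s_\theta$ continuous, and Lipschitz in $y$ uniformly on $[\tau,T]$. The Lipschitz constant will not enter any bound. Put $e_\tau=(1-\alpha_\tau)\kappa+\sqrt D\sigma_\tau$ and $\mathcal D=\E\mathcal D_x$, where
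\[
\mathcal D_x=\KL\big(p_T(\cdot|x)\,\|\,p_{\rm prior}\big)+\frac12\int_\tau^Tg(t)^2\,\E_{y\sim p_t(\cdot|x)}\big|s_\theta(y;x,t)-\nabla\log p_t(y|x)\big|^2\dif t .
\]
The second term has mean at most $\frac T2\mathcal J_{\rm CSM}$, where $\mathcal J_{\rm CSM}$ is the score matching loss of~\cite{gu} with weight $g^2$. By Girsanov's theorem~\cite{songml,chen}, the KL divergence of $p_\tau(\cdot|x)$ with respect to the law of the unprojected output is at most $\mathcal D_x$.

\subsection{Optimal Transport}

Let $q$ be the target law and $\xi$ a smooth cost, with $p$ and $q$ compactly supported. The $L_2$-regularized plan $\pi$ minimizes $\int\xi\dif\pi+\epsilon\|\dif\pi/\dif(p\otimes q)\|^2_{L_2(p\otimes q)}$ over couplings of $p$ and $q$. Its conditional law given $x$ is $\pi_x$. The dual objective and the compatibility function~\cite{seguy,blondel} are
\[
\mathcal F(u,v)=\int u\dif p+\int v\dif q-\frac1{4\epsilon}\iint(u+v-\xi)_+^2\dif p\dif q,\qquad
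H(x,y)=\frac{(u(x)+v(y)-\xi(x,y))_+}{2\epsilon}.
\]
Strong duality holds, $\mathcal F$ has a bounded continuous maximizer $(u^*,v^*)$, and the corresponding $H$ is the density of $\pi$; see~\cite{nutz} and~\cite[Proposition~2.2]{stab}.

Throughout, $(u,v)$ is an arbitrary pair of bounded measurable functions. OTCS resamples targets in proportion to $H$, so the kernel on which it trains is
\[
\hat\pi_x(\dif y)=\frac{H(x,y)}{Z(x)}\,q(\dif y),\qquad Z(x)=\int H(x,y)\,q(\dif y).
\]
Where $Z(x)=0$, we allow $\hat\pi_x$ to be any law on the support of $q$. Alternatively, one can normalize by adjusting $u$. There is a unique number $\lambda^v(x)$ for which
\[
\pi^v_x(\dif y)=\frac{\beta^v(x,y)_+}{2\epsilon}\,q(\dif y),\qquad \beta^v(x,y)=v(y)-\xi(x,y)-\lambda^v(x),
\]
is a probability measure. The choice $u=-\lambda^v$ maximizes $\mathcal F(\cdot,v)$ and gives $\hat\pi_x=\pi^v_x$. Also $\pi_x=\pi_x^{v^*}$.

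\section{Error of the OT-Guided Conditional Plan}

\subsection{Motivation for the Error Measure}\label{sec:motivation}

The transport term in~\cite{gu} is the $L_1$-norm of the gradient of the Lagrangian in the \emph{primal} variable. With the signs of the multipliers matched to $\mathcal F$, this gradient is $\xi-u-v+2\epsilon H=(\xi-u-v)_+$. It vanishes whenever $H>0$ everywhere, whether or not $(u,v)$ is optimal. We therefore use the gradient in the \emph{dual} variables:
\[
r=\|\nabla\mathcal F(u,v)\|_1=\int\Big|\int H\dif q-1\Big|\dif p+\int\Big|\int H\dif p-1\Big|\dif q .
\]
This residual vanishes exactly at the maximizers, and evaluating it requires no knowledge of the solution. The proof in~\cite{gu} also bounds $W_2$ by a multiple of the $L_1$ distance, whereas in general the square root of that distance is needed. Proposition~\ref{prop:lower}(a) illustrates both points. Our results thus replace the transport term of~\cite{gu} by a corrected one, as well as removing its dependence on $\epsilon$.

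\subsection{Bound by the Residual}

Fix $\kappa\ge2$. Put $\mathsf d_x(y,y')=|\nabla_x\xi(x,y)-\nabla_x\xi(x,y')|$, and let $W_{\mathsf d_x}$ be the $1$-Wasserstein distance for this pseudometric. We use the following assumptions.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^d$ is compact and convex, with $B(0,1/\kappa)\subset\Omega\subset B(0,\kappa)$. The source is $p=\rho\mu$, where $\mu$ is the uniform probability on $\Omega$ and $1/\kappa\le\rho\le\kappa$. The target $q$ is any law with support $\Y\subset B(0,\kappa)\subset\R^D$. The cost is $C^2$ near $\Omega\times\Y$, with $|\xi|,|\nabla_x\xi|,|\Delta_x\xi|\le\kappa$ on $\Omega\times\Y$. Finally, $0<\epsilon\le1$.
\item[(A2)] The cost is uniformly twisted: $|y-y'|\le\kappa\,\mathsf d_x(y,y')$ for $x\in\Omega$ and $y,y'\in\Y$.
\item[(A3)] $D=d$, $\xi(x,y)=-\langle x,y\rangle$, and $\rho$ is $\kappa$-Lipschitz.
\end{itemize}
The cost in (A3) is $\frac12|x-y|^2$ up to terms absorbed by the potentials, and it satisfies (A2). From now on, $C$ denotes constants bounded by $(d\kappa)^{c_0}$ for a universal $c_0$. In particular, \emph{$C$ does not depend on $\epsilon$, $q$, $u$ or $v$}. Let $L(r)=\log(e+1/r)$. The bounds below are read as $0$ at $r=0$.

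\begin{thm}\label{thm:res}
Assume {\rm(A1)}.
\begin{itemize}
\item[\rm(i)] $\E W_{\mathsf d_x}(\hat\pi_x,\pi_x)\le CrL(r)$. Consequently, under {\rm(A2)}, both $\E W_1(\hat\pi_x,\pi_x)$ and $\E W_2^2(\hat\pi_x,\pi_x)$ are at most $CrL(r)$.
\item[\rm(ii)] Under {\rm(A3)},
\[
\E W_1(\hat\pi_x,\pi_x)\le Cr\sqrt{L(r)}\qquad\text{and}\qquad\E W_2^2(\hat\pi_x,\pi_x)\le Cr .
\]
\end{itemize}
\end{thm}

Appendix~\ref{app:res} contains the proof. The potentials need not be continuous or close to the optimum, and $q$ may have any number of atoms with any weights. The first bound in (i) also covers the keypoint cost of semi-supervised OT in~\cite{gu} whenever (A1) holds. Indeed, matched keypoints have equal masses, which are then zero, so the mask equals $1$ almost everywhere.

\subsection{Bound by the Dual Gap}

Training the potentials decreases the gap $\mathcal G=\max\mathcal F-\mathcal F(u,v)$. Strong convexity of the regularizer bounds the $W_1$ error by a multiple of $\sqrt{\mathcal G/\epsilon}$. Here too $\epsilon$ can be removed, and the source needs neither a convex support nor a lower bound on its density.

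\begin{thm}\label{thm:gap}
Let $\xi(x,y)=-\langle x,y\rangle$ and $\epsilon>0$. Let $q$ be supported in $B(0,R)$. Let $p$ have a compactly supported Lebesgue density of bounded variation on $\R^d$, with total variation $V_p$. Then
\[
\E W_1(\pi^v_x,\pi_x)\le3\sqrt{R\,V_p\,\mathcal G}.
\]
\end{thm}

Appendix~\ref{app:gap} contains the proof. For the uniform law on $[-1,1]^d$, one has $V_p=d$.

\section{OTCS Realizes Data Transport Uniformly in the Regularization}

We now pass from the conditional plan to the generated samples.

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $\omega(r)=r$ if {\rm(A3)} holds, and $\omega(r)=rL(r)$ otherwise. For any sampler with output kernel $\nu_x$,
\begin{equation}\label{eq:any}
\E W_2(\nu_x,\pi_x)\le C\sqrt{\omega(r)}+\E W_2(\nu_x,\hat\pi_x).
\end{equation}
For the sampler of Sect.~\ref{sec:sbdm},
\begin{equation}\label{eq:main}
\big(\E W_2^2(p^{\rm sde}_x,\pi_x)\big)^{1/2}\le C\Big(\sqrt{\omega(r)}+\sqrt{\mathcal D}+\epsilon^{\frac1{4(d+1)}}\mathcal D^{1/4}+e_\tau\Big).
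\end{equation}
\end{thm}

Appendix~\ref{app:main} contains the proof. Gu et al.\ bound the last term of~\eqref{eq:any} using Kwon et al.~\cite{kwon}. Wherever that estimate applies, \eqref{eq:any} keeps their two diffusion terms and replaces the transport term by $C\sqrt{\omega(r)}$. Inequality~\eqref{eq:main} does not need their smoothness assumptions on $\hat\pi_x$, which fail for a finite data set. It also has no factor exponential in a Lipschitz constant of the network, at the price of the term $\mathcal D^{1/4}$. Its diffusion part follows the usual Girsanov argument~\cite{songml,chen}; our contribution is the transport term.

\paragraph{Comparison with related bounds.}
The closest result is the error bound of Gonz\'alez-Sanz, Nutz and Riveros Valdevenito~\cite[Theorem~2.5]{pl}, for the same class of marginals. It bounds the $L_2$ error of the potentials by the $L_2$ dual gradient, times the larger of $\epsilon$ and their uniform error, times a constant of order
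\[
\epsilon^{-(2d+2)}\big/\inf_{y\in\Y}q\big(B(y,c\epsilon)\big).
\]
That bound allows all Lipschitz costs and has no logarithm at fixed $\epsilon$ and $q$, but it is not uniform in either. The stability theory in~\cite{stab} inherits its constant. Theorem~\ref{thm:res} is uniform in both and uses only the $L_1$ gradient.

For unregularized OT, Bansil and Kitagawa~\cite{bk} control Laguerre cells by the $\ell_1$ error of their masses, with a factor proportional to the number of atoms. For arbitrary bounded targets, Brenier maps are stable in $L_2$ at the rate $W_1^{1/6}$~\cite{dm}, and at the sharp rates $W_1^{1/4}$~\cite{merigot} and, for uniform sources, $W_2^{1/3}$~\cite{openai}. These theorems allow perturbations in weaker metrics than ours. Applied to an $L_1$ residual they give at best $r^{1/4}$, and they do not treat regularized kernels. Unregularized counterparts of Theorem~\ref{thm:gap} are the coercivity estimates in~\cite{merigot,wang}.

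Several of our tools have earlier sources. The graph Laplacian structure is familiar in semi-discrete OT~\cite{kmt}. Bounding the Hessian of a potential by integration by parts appears in~\cite{dm,wang}, and the heat-flow estimate of Appendix~\ref{app:gap} is in~\cite[Remark~11]{wang}. Testing with truncations and other monotone functions of the solution comes from elliptic equations with $L_1$ data~\cite{stampacchia,bg}. The Gaussian interpolation is that of the Sudakov--Fernique inequality~\cite{chatterjee}.

\section{Examples}

The following examples show that Theorem~\ref{thm:res}(ii) and Theorem~\ref{thm:gap} have the optimal order, and that (A2) cannot simply be dropped.

\begin{proposition}\label{prop:lower}
Let $p$ be uniform on $[-1,1]^d$. In {\rm(a)} and {\rm(b)}, $\xi=-\langle x,y\rangle$ and the targets are finitely supported in the unit ball.
\begin{itemize}
\item[\rm(a)] For $\epsilon=1$ there is a target such that every $r\in(0,\frac12)$ is attained by potentials with $H>0$ everywhere and, for all $x$,
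\[
W_2(\hat\pi_x,\pi_x)=\sqrt{2r},\qquad W_1(\pi^v_x,\pi_x)=\sqrt{\mathcal G}.
\]
\item[\rm(b)] For $d\ge2$ there is a sequence of instances $(q,\epsilon,u,v)$ with $0<r\to0$ and
\[
\E W_1(\hat\pi_x,\pi_x)\ge c\,r\sqrt{L(r)},
\]
where $c>0$ is universal.
\item[\rm(c)] For $d=1$, $D=2$ and $\xi(x,y)=-xy^{(1)}$, there is a sequence of instances satisfying {\rm(A1)} with $\kappa=2$, for which $r\to0$ and $\E W_1(\hat\pi_x,\pi_x)\ge1$.
\end{itemize}
\end{proposition}

Appendix~\ref{app:lower} contains the proof. The target in (b) consists of about $n$ nested regular polygons with $\sqrt n$ vertices each. A marginal error $r=e^{-\Theta(n)}$ pushes mass of order $r$ through all of them, and each step has length of order $1/\sqrt n$.

\section{Conclusion}

For a nondegenerate source and a twisted cost, the accuracy of the conditional plan used by OTCS is controlled by the marginal residual, independently of the regularization and of the target. For the quadratic cost, the worst-case order is $\sqrt r$ in $W_2$ and, when $d\ge2$, $r\sqrt{\log(1/r)}$ in $W_1$. A tolerance on the residual therefore need not be tightened as $\epsilon$ decreases or the target data set grows.

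\section*{Limitations}

The source must have a density, which~\cite[Theorem~2]{gu} does not require in the form (A1). Empirical sources and sources on lower-dimensional sets are not covered, and $r$ is a population residual. The constant $C$ is not optimized. We do not know whether the full logarithm in Theorem~\ref{thm:res}(i) is needed. As in~\cite{gu}, the reverse equation is analyzed in continuous time.

\begin{thebibliography}{99}\small
\bibitem{gu} X.~Gu, L.~Yang, J.~Sun, Z.~Xu. Optimal transport-guided conditional score-based diffusion model. NeurIPS, 2023. arXiv:2311.01226.
\bibitem{daniels} M.~Daniels, T.~Maunu, P.~Hand. Score-based generative neural networks for large-scale optimal transport. NeurIPS, 2021.
\bibitem{pl} A.~Gonz\'alez-Sanz, M.~Nutz, A.~Riveros Valdevenito. Polyak--\L ojasiewicz inequality for quadratically regularized optimal transport. arXiv:2605.27175, 2026.
\bibitem{stab} A.~Gonz\'alez-Sanz, M.~Nutz. Stability of quadratically regularized optimal transport. arXiv:2605.27883, 2026.
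\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon, B.~Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{songml} Y.~Song, C.~Durkan, I.~Murray, S.~Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.
\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, A.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.
\bibitem{seguy} V.~Seguy, B.~Damodaran, R.~Flamary, N.~Courty, A.~Rolet, M.~Blondel. Large-scale optimal transport and mapping estimation. ICLR, 2018.
\bibitem{blondel} M.~Blondel, V.~Seguy, A.~Rolet. Smooth and sparse optimal transport. AISTATS, 2018.
\bibitem{nutz} M.~Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. SIAM J. Math. Anal., 2025.
\bibitem{kwon} D.~Kwon, Y.~Fan, K.~Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. NeurIPS, 2022.
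\bibitem{bk} M.~Bansil, J.~Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022, 2020.
\bibitem{dm} A.~Delalande, Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. Duke Math. J. 172, 2023.
\bibitem{merigot} Q.~M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials. hal-05616391, 2026.
\bibitem{openai} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
\bibitem{wang} S.~Wang, X.~Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.
\bibitem{kmt} J.~Kitagawa, Q.~M\'erigot, B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. J. Eur. Math. Soc. 21, 2019.
\bibitem{stampacchia} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. Ann. Inst. Fourier 15, 1965.
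\bibitem{bg} L.~Boccardo, T.~Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. J. Funct. Anal. 87, 1989.
\bibitem{chatterjee} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\bibitem{bh} S.~Bobkov, C.~Houdr\'e. Isoperimetric constants for product probability measures. Ann. Probab. 25, 1997.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Additional Details for Sections 2 and 3}

We write $q^v=\E\pi^v_x$, so that $q^{v^*}=q$. The distance $\TV$ is half the $L_1$ distance. Under (A1), each of $W_1$, $W_2^2$ and $W_{\mathsf d_x}$ is at most $C\cdot\TV$ for laws on $\Y$.

\subsection{Reductions}\label{app:red}

\paragraph{Normalizing the rows.}
For fixed $x$, one of the functions $H(x,\cdot)$ and $H^v(x,\cdot)=\beta^v(x,\cdot)_+/(2\epsilon)$ dominates the other. Hence $\int|H-H^v|\dif q=|Z-1|$. If $Z>0$, then also $\int|H/Z-H|\dif q=|Z-1|$. It follows, trivially so where $Z=0$, that $\TV(\hat\pi_x,\pi^v_x)\le|Z(x)-1|$. Therefore
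\begin{equation}\label{eq:rows}
\E\,\TV(\hat\pi_x,\pi^v_x)\le r,\qquad\TV(q^v,q)\le r/2 .
\end{equation}

\paragraph{Discretizing the target.}
Partition $\Y$ into finitely many measurable pieces on which $y$, $v$ and $v^*$ vary by at most $1/n$. Let $\Pi_n$ send each piece to one of its points, and let $q_n=(\Pi_n)_\#q$. The kernel built from $(q_n,v)$ is the image under $\Pi_n$ of a kernel whose density with respect to $q$ converges uniformly to $H^v$. This holds because $\lambda^v(x)$ is a $1$-Lipschitz function of $v-\xi(x,\cdot)$ in the uniform norm. Hence the discretized kernel converges to $\pi^v_x$ in $W_1$, $W_2$ and $W_{\mathsf d_x}$, uniformly in $x$. Its marginal error satisfies $\TV(q_n^v,q_n)\le\TV(q^v,q)+o(1)$. The same statements hold for $v^*$, whose discretized marginal error is $o(1)$.

\subsection{Differential Identities for a Finite Target}\label{app:diff}

Let $q$ have atoms $y_1,\dots,y_N$ with masses $q_i>0$. We identify functions and measures on $\Y$ with vectors. For $a\in\R^N$, define $\lambda(a)$ by $\sum_iq_i(a_i-\lambda(a))_+=2\epsilon$, and put
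\[
P_i(a)=\frac{q_i(a_i-\lambda(a))_+}{2\epsilon},\qquad G(a)=\max_\nu\Big\{\nu\cdot a-\epsilon\sum_i\frac{\nu_i^2}{q_i}\Big\},
\]
where $\nu$ runs over probability vectors. The unique maximizer is $P(a)$. So $G$ is convex, nondecreasing and $C^1$, with $\nabla G=P$. The function $\lambda$ is nondecreasing and $1$-Lipschitz in the uniform norm. In particular,
\begin{equation}\label{eq:mono}
a'\ge a\ \text{ and }\ a'_i=a_i\quad\Longrightarrow\quad P_i(a')\le P_i(a).
\end{equation}
With $S=\{i:a_i>\lambda(a)\}$, define
\[
w_{ij}=\frac{q_iq_j\mathbf 1_{i,j\in S}}{2\epsilon\,q(S)},\qquad\Gamma(\varphi,\psi)=\sum_{i<j}w_{ij}(\varphi_i-\varphi_j)(\psi_i-\psi_j).
\]
Suppose that $a$ is a Lipschitz function of a parameter. For Lipschitz $\beta$, one has $\partial\beta_+=\mathbf 1_{\beta>0}\,\partial\beta$ almost everywhere. Differentiating the equation for $\lambda$ therefore shows that $\partial\lambda$ is the $q$-average of $\partial a$ over $S$. Thus, almost everywhere,
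\begin{equation}\label{eq:deriv}
\partial P_i=\sum_jw_{ij}(\partial a_i-\partial a_j),\qquad\varphi\cdot\partial P=\Gamma(\varphi,\partial a).
\end{equation}

We apply this with $a_i=v_i-\xi(x,y_i)$, so that $P=\pi^v_x$. Put
\[
\Phi_v(x)=G(v-\xi(x,\cdot)),\qquad z_i(x)=-\nabla_x\xi(x,y_i),\qquad Q=\sum_{i<j}w_{ij}|z_i-z_j|^2 .
\]
Then $\nabla\Phi_v=\sum_iP_iz_i$ and $\nabla P_i=\sum_jw_{ij}(z_i-z_j)$. For a constant vector $\psi$, write
$2(\psi_iz_i-\psi_jz_j)=(\psi_i+\psi_j)(z_i-z_j)+(\psi_i-\psi_j)(z_i+z_j)$. This gives
\begin{equation}\label{eq:div}
2\dv\sum_i\psi_iP_iz_i=\sum_{i<j}w_{ij}(\psi_i+\psi_j)|z_i-z_j|^2+\Gamma(|z|^2,\psi)+2\sum_i\psi_iP_i\dv z_i .
\end{equation}
Under (A1), the choice $\psi=1$ yields
\begin{equation}\label{eq:Q}
Q\le\Delta\Phi_v+\kappa,\qquad\text{while}\quad|\nabla\Phi_v|\le\kappa .
\end{equation}

\subsection{Two Inequalities on the Source Domain}

Assume (A1). Let $\mu_\partial$ be surface measure on $\partial\Omega$ divided by the volume of $\Omega$, and let $U\ge0$ be Lipschitz on $\Omega$. The outer normal $\mathbf n$ satisfies $\langle x,\mathbf n\rangle\ge1/\kappa$. The divergence theorem for $Ux$ gives
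\begin{equation}\label{eq:trace}
\frac1\kappa\int U\dif\mu_\partial\le d\int U\dif\mu+\int\langle x,\nabla U\rangle\dif\mu .
\end{equation}
In particular $\mu_\partial(\partial\Omega)\le d\kappa$, and integrating~\eqref{eq:Q} gives
\begin{equation}\label{eq:EQ}
\E Q\le C\quad\text{for every }v .
\end{equation}
If moreover $\mu(U>0)\le\frac12$, then
\begin{equation}\label{eq:iso}
\int_0^\infty\mu(U>t)^{\frac d{d+1}}\dif t\le4\kappa\int|\nabla U|\dif\mu .
\end{equation}
To see this, let $E=\{U>t\}$ have measure $m\in(0,\frac12]$. The set $(1-s)E+s\Omega$ lies in $\Omega$ and within distance $2\kappa s$ of $E$. By the Brunn--Minkowski inequality its measure is at least $((1-s)m^{1/d}+s)^d$. Letting $s\to0$, the lower outer Minkowski content $\mu^+(E)$ satisfies
\[
2\kappa\,\mu^+(E)\ge d\,m^{1-1/d}(1-2^{-1/d})\ge\tfrac12m^{d/(d+1)} .
\]
The coarea inequality $\int|\nabla U|\dif\mu\ge\int_0^\infty\mu^+(U>t)\dif t$~\cite{bh} now gives~\eqref{eq:iso}.

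\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:res}}\label{app:res}

The theorem is trivial for $r\ge\frac18$. It suffices to prove the following claim.
\begin{quote}
\emph{Claim.} Let $q$ be finitely supported, and let $r\in(0,\frac18)$ be any number with $\TV(q^v,q)\le r$. Then the bounds of Theorem~\ref{thm:res} hold with $\pi^v_x$ in place of $\hat\pi_x$.
\end{quote}
Indeed, for general $q$, apply the claim to $(q_n,v)$ and to $(q_n,v^*)$ from Appendix~\ref{app:red}. Both kernels are then compared with the optimal kernel for $q_n$. Use the triangle inequality, let $n\to\infty$, and finish with~\eqref{eq:rows}. If the residual is zero, let $r\downarrow0$ in the claim.

We prove the claim. Adding a constant to $v$, we may assume that $0$ is a $q$-median of $h=v-v^*$. Write $\beta^*=\beta^{v^*}$ and $m=\lambda^v-\lambda^{v^*}$, so that
\[
\beta_i^v(x)=\beta^*_i(x)+h_i-m(x).
\]
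Put $B=5\kappa$, $K=5B$, and $b=\max_{x,i}\beta_i^*(x)>0$.

\subsubsection{Estimates for the Potentials}

\begin{lemma}\label{lem:height}
$|\beta^*|\le B$, $\osc v^*\le C$, and $b\le8\kappa^2\epsilon^{1/(d+1)}$. In particular, $b\log(1/\epsilon)\le C$.
\end{lemma}

\begin{proof}
Every function $\lambda^v$ is $\kappa$-Lipschitz on $\Omega$, with oscillation at most $2\kappa$. So $\beta^*_i$ is $2\kappa$-Lipschitz, with oscillation at most $4\kappa$. The marginal constraint reads $\E(\beta^*_i)_+=2\epsilon\in(0,2]$. Hence $|\beta^*_i|\le4\kappa+2\le B$, and $\osc v^*\le2B+2\kappa$.

Let $\beta_i^*(x_0)=b$ and $s=b/(8\kappa^2)\le1$. On $x_0+s(\Omega-x_0)\subset\Omega$ we have $\beta^*_i\ge b/2$. Therefore $2\epsilon\ge\kappa^{-1}s^db/2=4\kappa s^{d+1}$, so $s\le\epsilon^{1/(d+1)}$.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $\tilde v=v^*+\max(-K,\min(h,K))$. Then $\E\,\TV(\pi^v_x,\pi^{\tilde v}_x)\le2r$.
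\end{lemma}

\begin{proof}
If $m\ge B$ everywhere, then $q^v(h\le0)=0$. If $m\le-2B$ everywhere, then $\beta^v_i\ge B\ge4\epsilon$, and hence $q^v_i\ge2q_i$, whenever $h_i\ge0$. Either case contradicts $\TV(q^v,q)<\frac12$. Since $\osc m\le4\kappa$, we get $|m|\le3B$.

Raising the entries $h_i<-K$ to $-K$ leaves $\beta_i^*+h_i-m$ negative, so it changes neither $\lambda^v$ nor the kernel. When we then lower the entries $h_i>K$ to $K$, only those atoms can lose mass, by~\eqref{eq:mono}. Thus $\E\,\TV(\pi^v_x,\pi^{\tilde v}_x)\le q^v(h>K)$. For $h_i>K$ we have $\beta^v_i\ge B$, so $q^v_i\le2(q_i^v-q_i)$. Summing gives $q^v(h>K)\le2r$.
\end{proof}

By Lemma~\ref{lem:clip}, we may replace $v$ by $\tilde v$. From now on, with $h$ and $m$ redefined accordingly,
\[
|h|\le K,\qquad|m|\le K,\qquad\TV(q^v,q)\le\delta:=3r,
\]
and $0$ is still a median of $h$. The next lemma is the Sobolev inequality.

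\begin{lemma}\label{lem:sob}
Let $v',\varphi\in\R^N$ and $F(x)=\varphi\cdot\pi^{v'}_x$, and let $M$ be a $\mu$-median of $F$. With $\Gamma$ evaluated at $v'$,
\[
p(|F-M|\ge t)\le C\big(t^{-2}\,\E\Gamma(\varphi,\varphi)\big)^{1+1/d}\qquad(t>0).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:deriv} and Cauchy--Schwarz, $|\nabla F|^2\le\Gamma(\varphi,\varphi)\,Q$. Let $U$ be $(F-M)_+^2$ or $(F-M)_-^2$, and put $J=\int|\nabla U|\dif\mu$. By~\eqref{eq:iso}, $\int U\dif\mu\le4\kappa J$. By~\eqref{eq:trace}, $\int U\dif\mu_\partial\le CJ$. Multiplying~\eqref{eq:Q} by $U$ and integrating by parts,
\[
\int UQ\dif\mu\le\kappa\Big(\int U\dif\mu_\partial+J+\int U\dif\mu\Big)\le CJ .
\]
Hence $J\le2\int\sqrt{\Gamma(\varphi,\varphi)\,UQ}\dif\mu\le C\sqrt{J\,\E\Gamma(\varphi,\varphi)}$, that is, $J\le C\,\E\Gamma(\varphi,\varphi)$. Finally, \eqref{eq:iso} gives $t^2\mu(U\ge t^2)^{d/(d+1)}\le4\kappa J$.
\end{proof}

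\begin{lemma}\label{lem:L1}
$I:=\sum_iq_i|h_i|\le C\delta$.
\end{lemma}

\begin{proof}
Write $\pi^v_i$ and $\pi^*_i$ for the masses of $y_i$ under $\pi^v_x$ and $\pi_x$. Their difference is zero or has the sign of $h_i-m$. Since $|(\beta+e)_+-\beta|\ge\min(\beta,|e|)$ for $\beta>0$,
\begin{equation}\label{eq:pointwise}
|\pi^v_i-\pi_i^*|\ge\pi^*_i\min\big(1,|h_i-m|/b\big).
\end{equation}

\emph{Step 1: a tail bound.} Fix $t>0$. Let $\vartheta$ be the projection of $\R$ onto $[0,t]$, and put $\varphi=\vartheta(h)$. Then
\[
\E\sum_i\big(\varphi_i-\vartheta(m)\big)(\pi_i^v-\pi_i^*)=\varphi\cdot(q^v-q)\le t\delta .
\]
We have $|\varphi_i-\vartheta(m)|\le\min(t,|h_i-m|)$. So, by~\eqref{eq:pointwise}, each summand is at least $\pi^*_i(\varphi_i-\vartheta(m))^2/(t+b)$. Thus
\begin{equation}\label{eq:var}
\E\Var_{\pi_x}(\varphi)\le(t+b)t\delta .
\end{equation}
For $s\in[0,1]$ put $F_s(x)=\varphi\cdot\pi_x^{v^*+sh}$. By~\eqref{eq:deriv}, $\partial_sF_s=\Gamma(\varphi,h)\ge\Gamma(\varphi,\varphi)\ge0$. Also $\E(F_1-F_0)\le t\delta$. So there is an $s$ at which $\E\Gamma(\varphi,\varphi)\le t\delta$, and for it $\E|F_s-F_0|\le t\delta$.

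Let $M$ be a $\mu$-median of $F_s$. For $(x,y_i)\sim\pi$, decompose
\[
\varphi_i-M=(\varphi_i-F_0(x))+(F_0(x)-F_s(x))+(F_s(x)-M).
\]
Bound the three terms at level $t/6$, using~\eqref{eq:var}, Markov's inequality and Lemma~\ref{lem:sob} respectively:
\[
q(|\varphi-M|\ge t/2)\le36(1+b/t)\delta+6\delta+C(\delta/t)^{1+1/d}.
\]
The event on the left contains $\{h\le0\}$ or $\{h\ge t\}$, and $q(h\ge t)\le\frac12\le q(h\le0)$. So the right side bounds $q(h\ge t)$. The same argument with the projection onto $[-t,0]$ bounds $q(h\le-t)$. Hence
\begin{equation}\label{eq:tail}
q(|h|\ge t)\le C\big(\delta+b\delta/t+(\delta/t)^{1+1/d}\big).
\end{equation}

\emph{Step 2: large values.} Let $S^v$ and $S^*$ be the supports of $\pi^v_x$ and $\pi_x$. Both kernels have mass one, so convexity of the positive part gives
\[
\sum_{i\in S^*}q_i(h_i-m)\le0\le\sum_{i\in S^v}q_i(h_i-m).
\]
Since $\beta^*,\beta^v\le3K$, both supports have $q$-mass at least $2\epsilon/(3K)$. Therefore $|m|\le\Lambda:=\delta+2KI/\epsilon$ on $\Omega$.

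If $|h_i|>\Lambda$, then $\pi^v_i-\pi^*_i$ does not change sign as $x$ varies. Averaging~\eqref{eq:pointwise}, and using $b\le K$ and $|h_i|\le K$, we get $|q^v_i-q_i|\ge q_i(|h_i|-\Lambda)/K$. Consequently $\sum_iq_i(|h_i|-\Lambda)_+\le2K\delta$.

\emph{Step 3: integration.} Integrate~\eqref{eq:tail} over $[\delta,\Lambda]$, recalling that its left side vanishes for $t>K$. Together with Step~2, this gives
\[
I\le C\delta+Cb\delta\log(\Lambda/\delta).
\]
Now $\Lambda/\delta\le(2K/\epsilon)(1+I/\delta)$, and $b\log(2K/\epsilon)\le C$ by Lemma~\ref{lem:height}. So $I/\delta\le C+C\log(1+I/\delta)\le C+C\sqrt{I/\delta}$, which proves the lemma.
\end{proof}

\subsubsection{Estimates for the Conditional Plans}

Put $v^+=\max(v,v^*)$. Let $v^0$ be either of $v,v^*$, and let $v^1$ be the other. The superscripts $0,1,+$ on $\pi$, $q$ and $\beta$ refer to these potentials. By the triangle inequality, it suffices to compare $\pi^0_x$ with $\pi_x^+$. Set
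\[
\eta=v^+-v^0\in\{h_+,h_-\},\qquad U=\Phi_{v^+}-\Phi_{v^0}\ge0 .
\]
By~\eqref{eq:mono}, $q_i^+\le\max(q_i^0,q^1_i)$ for each $i$. Hence $q^+$ is within $\delta$ of both $q^0$ and $q^1$ in total variation. Lemma~\ref{lem:L1} and the convexity of $G$ then give
\begin{equation}\label{eq:EU}
\eta\cdot q^0\le I+K\delta\le C\delta,\qquad\E U\le\eta\cdot q^+\le I+K\delta\le C\delta .
\end{equation}

\paragraph{An inequality along monotone paths.}
Take any piecewise affine path from $v^0$ to $v^+$, with parameter $s$ and velocity $\dot v\ge0$. With $w$ and $P$ evaluated along the path, put
\[
A(x)=\int\sum_{i<j}w_{ij}(\dot v_i+\dot v_j)|z_i-z_j|^2\dif s\ge0,\qquad V(x)=\int\sum_i\dot v_iP_iz_i\dif s .
\]
The field $V$ is Lipschitz. Since $\int\dot v\cdot P\dif s=U$, we have $|V|\le\kappa U$. Integrate~\eqref{eq:div} with $\psi=\dot v$, using~\eqref{eq:deriv} for the term $\Gamma(|z|^2,\dot v)$. For almost every $x$, this gives
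\begin{equation}\label{eq:path}
A\le2\dv V-\sum_i|z_i|^2(\pi^+_i-\pi_i^0)+2\kappa U .
\end{equation}

\paragraph{Bounding $\E W_{\mathsf d_x}$.}
Use the straight path $v^0+s\eta$, $0\le s\le1$, and define
\[
\ell(x)=\int_0^1\sum_{i<j}w_{ij}|\eta_i-\eta_j|\,|z_i-z_j|\dif s .
\]
If $|\varphi_i-\varphi_j|\le|z_i-z_j|$ for all $i,j$, then $|\varphi\cdot(\pi_x^+-\pi_x^0)|\le\ell$ by~\eqref{eq:deriv}. With Kantorovich duality and $\nabla U=\sum_iz_i(\pi_i^+-\pi_i^0)$, this yields
\begin{equation}\label{eq:ell}
W_{\mathsf d_x}(\pi_x^0,\pi_x^+)\le\ell,\qquad|\nabla U|\le\ell,\qquad\Big|\sum_i|z_i|^2(\pi_i^+-\pi_i^0)\Big|\le2\kappa\ell .
\end{equation}
For positive numbers, $(a-a')^2/(a+a')\le(a-a')(\log a-\log a')$. Hence
\begin{align*}
\E\int_0^1\sum_{i<j}w_{ij}\frac{(\eta_i-\eta_j)^2}{\eta_i+\eta_j+2\delta}\dif s
&\le\E\int_0^1\Gamma\big(\log(\eta+\delta),\eta\big)\dif s\\
&=\log(\eta+\delta)\cdot(q^+-q^0)\le\delta\log(1+K/\delta).
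\end{align*}
By~\eqref{eq:EQ}, $\E\int_0^1\sum_{i<j}w_{ij}(\eta_i+\eta_j+2\delta)|z_i-z_j|^2\dif s\le\E A+C\delta$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:cs}
(\E\ell)^2\le C\delta L(r)\,(\E A+\delta).
\end{equation}
Integrate~\eqref{eq:path} against $\mu$. By the divergence theorem, \eqref{eq:trace}, \eqref{eq:EU} and~\eqref{eq:ell},
\[
\E A\le\kappa\int A\dif\mu\le C\Big(\int U\dif\mu_\partial+\E\ell+\E U\Big)\le C(\delta+\E\ell).
\]
Since $\E\ell$ is finite, \eqref{eq:cs} implies $\E\ell\le C\delta L(r)$. This proves the first bound in (i). The other two follow from $W_1\le\kappa W_{\mathsf d_x}$ and $W_2^2\le2\kappa W_1$.

\paragraph{Bounding $\E A$ under (A3).}
Now $z_i=y_i$. We first control $U$ on the boundary. Since $\langle x,y_i\rangle=\beta_i^0-v_i^0+\lambda^{v^0}(x)$,
\[
\langle x,\nabla U\rangle=\sum_i\beta^0_i(\pi_i^+-\pi^0_i)-v^0\cdot(\pi_x^+-\pi_x^0).
\]
Each term of the sum is at most $\eta_i\pi_i^0$. Indeed, if $\beta_i^0\le0$, then $\pi_i^0=0$ and the term is nonpositive. If $\beta_i^0>0$, the term equals $\pi_i^0\big((\beta_i^+)_+-\beta_i^0\big)$, and $\beta_i^+\le\beta_i^0+\eta_i$ because $\lambda$ is nondecreasing. By~\eqref{eq:EU} and Lemma~\ref{lem:height},
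\[
\E\langle x,\nabla U\rangle\le\eta\cdot q^0+\delta\osc v^0\le C\delta .
\]
Apply~\eqref{eq:trace} to the Lipschitz function $\rho U$:
\[
\kappa^{-2}\int U\dif\mu_\partial\le d\,\E U+\E\langle x,\nabla U\rangle+\int U\langle x,\nabla\rho\rangle\dif\mu\le C\delta .
\]
It follows that $\E\dv V=\int\rho\langle V,\mathbf n\rangle\dif\mu_\partial-\int\langle V,\nabla\rho\rangle\dif\mu\le C\delta$. Now integrate~\eqref{eq:path} against $p$. Its middle term becomes $-\sum_i|y_i|^2(q_i^+-q^0_i)\le\kappa^2\delta$. Thus
\begin{equation}\label{eq:EA}
\E A\le C\delta\quad\text{for every monotone path from $v^0$ to $v^+$.}
\end{equation}
Inserting this into~\eqref{eq:cs} gives $\E W_1(\pi_x^0,\pi_x^+)\le\E\ell\le C\delta\sqrt{L(r)}$. This is the first bound in (ii).

\paragraph{Bounding $\E W_2^2$ under (A3).}
Put $s_i=K-\eta_i$, and use the path $v_i^0+(s-s_i)_+$, $0\le s\le K$. Fix $x$, and write $P(s)$ for the kernel along this path. By~\eqref{eq:deriv},
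\[
\partial_sP_j=-\sum_iw_{ij}\mathbf 1_{s>s_i}\quad(s<s_j),\qquad\partial_sP_i=\sum_jw_{ij}\mathbf 1_{s<s_j}\quad(s>s_i).
\]
Define $\gamma_{ii}=P_i(s_i)$, put $\gamma_{ji}=\int_{s_i}^{s_j}w_{ij}\dif s$ when $s_i<s_j$, and set all other entries to zero. The first equation gives $\sum_i\gamma_{ji}=P_j(0)$. The second gives $\sum_j\gamma_{ji}=P_i(K)$. So $\gamma$ is a coupling of $\pi_x^0$ and $\pi^+_x$. On $(s_i,s_j)$ we have $\dot v_i+\dot v_j=1$, and therefore
\[
W_2^2(\pi_x^0,\pi_x^+)\le\sum_{i,j}\gamma_{ji}|y_i-y_j|^2\le A(x).
\]
By~\eqref{eq:EA}, the second bound in (ii) follows. This proves the claim and the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

First let $q$ be finitely supported, and let $v,v'$ be any two potentials. Put $a_i=v_i+\langle x,y_i\rangle$ and $\nu=\pi^{v'}_x$, and define
\[
\mathcal G_x=G(a)-\nu\cdot a+\epsilon\sum_i\frac{\nu_i^2}{q_i}\ge0,\qquad\mathcal W_x=W_1(\pi_x^v,\nu).
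\]
Choose a $1$-Lipschitz function $\varphi$ on $\Y$ with $\varphi\cdot(\nu-\pi_x^v)=\mathcal W_x$. Testing the maximum that defines $G(a+s\varphi)$ with $\pi^v_x$ and with $\nu$ gives
\begin{equation}\label{eq:test}
G(a+s\varphi)\ge G(a)+s\,\varphi\cdot\pi_x^v+(s\mathcal W_x-\mathcal G_x)_+\qquad(s\in\R).
\end{equation}

Let $\zeta\in\R$ and $\zeta'\in\R^d$ be independent standard Gaussians, and write $\mathbf E$ for the expectation over them. For $t>0$, put $X_i=t\zeta\varphi_i$ and $X_i'=t\langle\zeta',y_i\rangle$. By~\eqref{eq:deriv}, the Hessian of a mollification $\tilde G$ of $G$ is a graph Laplacian with bounded weights $\tilde w_{ij}\ge0$. Gaussian integration by parts gives, for $0<s<1$,
\[
\frac{\dif}{\dif s}\mathbf E\,\tilde G\big(a+\sqrt{1-s}\,X+\sqrt s\,X'\big)=\frac{t^2}2\sum_{i<j}\mathbf E[\tilde w_{ij}]\big(|y_i-y_j|^2-(\varphi_i-\varphi_j)^2\big)\ge0 .
\]
Removing the mollification, $\mathbf EG(a+X)\le\mathbf EG(a+X')=\mathbf E\Phi_v(x+t\zeta')$. Together with~\eqref{eq:test}, this yields
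\[
\mathbf E(t\zeta\mathcal W_x-\mathcal G_x)_+\le\mathbf E\Phi_v(x+t\zeta')-\Phi_v(x).
\]

The function $\Psi_s(x)=\mathbf E\Phi_v(x+\sqrt s\,\zeta')$ is $R$-Lipschitz on $\R^d$ and solves $\partial_s\Psi_s=\frac12\Delta\Psi_s$. Integration by parts gives $\int\Delta\Psi_s\dif p\le RV_p$. Let $\bar{\mathcal W}=\E\mathcal W_x$, which we may assume positive, and let $\bar{\mathcal G}>\E\mathcal G_x$. By Jensen's inequality,
\[
\mathbf E(t\zeta\bar{\mathcal W}-\bar{\mathcal G})_+\le t^2RV_p/2 .
\]
Take $t=2\bar{\mathcal G}/\bar{\mathcal W}$. Since $\mathbf E(2\zeta-1)_+=0.39\ldots>2/9$, we obtain $\bar{\mathcal W}^2\le9RV_p\bar{\mathcal G}$. Hence $\bar{\mathcal W}^2\le9RV_p\,\E\mathcal G_x$.

For general $q$, apply this to the discretizations of $v$ and $v'=v^*$ in Appendix~\ref{app:red}. Both sides converge, since the densities converge uniformly. Finally, $\max_u\mathcal F(u,v)=\int v\dif q-\E\Phi_v$. As $\pi$ has second marginal $q$, strong duality gives
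\[
\E\mathcal G_x=\max\mathcal F-\max_u\mathcal F(u,v)\le\mathcal G .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Inequality~\eqref{eq:any} follows from Theorem~\ref{thm:res}, the triangle inequality and Jensen's inequality. We prove~\eqref{eq:main}.

\paragraph{Bounding the conditional variance.}
Let $\bar y_x$ be the mean of $\pi_x$. Suppose first that $q$ is finitely supported, and let $\bar z$ be the $q$-average of the $z_i$ over the support $S$ of $\pi_x$. Writing variances as sums over pairs and using (A2),
\[
\int|y-\bar y_x|^2\dif\pi_x\le\kappa^2\sum_i\pi_i^*|z_i-\bar z|^2\le\frac{\kappa^2b}{2\epsilon}\sum_{i\in S}q_i|z_i-\bar z|^2=\kappa^2bQ .
\]
By Lemma~\ref{lem:height} and~\eqref{eq:EQ},
\begin{equation}\label{eq:spread}
\E\int|y-\bar y_x|^2\dif\pi_x\le C\epsilon^{1/(d+1)}.
\end{equation}
For general $q$, the optimal kernels for $q_n$ converge to $\pi_x$ in $\E W_2^2$, by the claim of Appendix~\ref{app:res} applied to $(q_n,v^*)$. So~\eqref{eq:spread} holds for all $q$.

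\paragraph{Bounding the sampling error.}
Let $\nu_x$ be the projection of $p_\tau(\cdot|x)$ onto $B(0,\kappa)$. Then $W_2(\nu_x,\hat\pi_x)\le e_\tau$, so Theorem~\ref{thm:res} gives
\[
\mathcal E:=\E W_2^2(\nu_x,\pi_x)\le C(\omega(r)+e_\tau^2).
\]
Let $k$ and $k'$ be densities of $\nu_x$ and $p^{\rm sde}_x$ with respect to a common measure. By Sect.~\ref{sec:sbdm} and data processing, $\int(\sqrt k-\sqrt{k'})^2\le\KL(\nu_x\|p_x^{\rm sde})\le\mathcal D_x$. We use $W_2^2(\nu_x,p_x^{\rm sde})\le2\int|y-\bar y_x|^2|k-k'|$ from~\cite[Theorem~6.15]{villani}, together with
\[
|k-k'|\le(\sqrt k-\sqrt{k'})^2+2\sqrt k\,|\sqrt k-\sqrt{k'}| .
\]
Since $|y-\bar y_x|\le2\kappa$, Cauchy--Schwarz gives
\[
\E W_2^2(\nu_x,p_x^{\rm sde})\le8\kappa^2\mathcal D+8\kappa\Big(\mathcal D\;\E\int|y-\bar y_x|^2\dif\nu_x\Big)^{1/2}.
\]
By~\eqref{eq:spread}, the last expectation is at most $2\mathcal E+C\epsilon^{1/(d+1)}$. Therefore
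\[
\E W_2^2(p_x^{\rm sde},\pi_x)\le C\big(\mathcal E+\mathcal D+\epsilon^{\frac1{2(d+1)}}\sqrt{\mathcal D}\big),
\]
and taking square roots gives~\eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Part (a).}
Let $q$ be uniform on $\{\pm e_1\}$. For $0\le t<1$, take $u=2$ and $v(y)=ty^{(1)}$. Then $H=1+\frac12(x^{(1)}+t)y^{(1)}>0$ and $Z=1$, so $\hat\pi_x=\pi_x^v$. The residual is $r=t/2$, so $t=0$ is optimal. Direct computation gives $\mathcal G=t^2/4$. For each $x$, the kernels at $t$ and at $0$ differ by moving mass $t/4$ over distance $2$. Hence $W_2^2=t=2r$ and $W_1=t/2=\sqrt{\mathcal G}$.

\paragraph{The limit of small $\epsilon$.}
In (b) and (c), $\Y$ is finite, and for every $v$ the function $v-\xi(x,\cdot)$ has a unique maximizer $\mathsf T_v(x)$ for almost every $x$. We will construct potentials $v^0,v^1$ such that $q:=(\mathsf T_{v^0})_\#p$ charges every point of $\Y$. We take $v=v^1$ and $u=-\lambda^{v^1}$. As $\epsilon\to0$,
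\begin{equation}\label{eq:limit}
r\to\|(\mathsf T_{v^1})_\#p-q\|_1,\qquad\E W_1(\hat\pi_x,\pi_x)\to\E|\mathsf T_{v^1}-\mathsf T_{v^0}| .
\end{equation}
Indeed, $\beta_i^v\le2\epsilon/q_i$, so for almost every $x$ the law $\hat\pi_x$ is eventually the point mass at $\mathsf T_{v^1}(x)$. Next, the plan induced by $\mathsf T_{v^0}$ has penalty $\epsilon|\Y|$. So the transport cost of $\pi$ exceeds the cost of that plan by at most $\epsilon|\Y|$. This excess is the $\pi$-integral of
\[
\max_\Y\big(v^0-\xi(x,\cdot)\big)-\big(v^0(y)-\xi(x,y)\big),
\]
which is positive for $y\ne\mathsf T_{v^0}(x)$. Hence $\pi_x(\{\mathsf T_{v^0}(x)\})\to1$ in probability, and~\eqref{eq:limit} follows.

\paragraph{Part (b).}
We work in the first two coordinates, so we may assume $d=2$. For an integer $k\ge4$, put $n=k^2$, $a=\cos(\pi/k)$, and $R_j=a^{2(n-j)}$ for $0\le j\le n$. Then $R_j\le1$, and $R_0$ is bounded below by a universal positive constant, since it tends to $e^{-\pi^2}$. Let $\Y_j$ consist of the $k$ points of norm $R_j$ and polar angles $(2l+j)\pi/k$, $1\le l\le k$. Let $\Y=\bigcup_j\Y_j$.

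The function $M_j(x)=\max_{y\in\Y_j}\langle x,y\rangle$ lies between $aR_j|x|$ and $R_j|x|$. Therefore
\[
(a-a^2)R_j|x|\le M_j(x)-M_{j-1}(x)\le(1-a^3)R_j|x|,\qquad\frac{1-a^3}{a-a^2}\le4 .
\]
So each set $\{M_j-M_{j-1}\le t\}$, $t>0$, lies between two centered discs whose radii have ratio $4$. It is invariant under rotation by $2\pi/k$, and its area is proportional to $t^2$. In particular, one such set contains another whenever its area is at least $256$ times as large.

Put $\delta=1000^{-n}$. For $1\le j\le n$, choose $t_j^0<t_j^1$ so that the sets $E^\iota_j=\{M_j-M_{j-1}\le t_j^\iota\}$, $\iota=0,1$, have area $4(1000^{j-1}+\iota)\delta$. These areas are at most $0.008$, so the sets lie in the unit disc. Thus
\[
E_1^0\subset E_1^1\subset E_2^0\subset\dots\subset E_n^0\subset E_n^1\subset[-1,1]^2,\qquad p(E_j^1\setminus E^0_j)=\delta .
\]
Set $E^\iota_0=\emptyset$ and $E_{n+1}^\iota=[-1,1]^2$. Define $v^\iota=-(t_1^\iota+\dots+t_j^\iota)$ on $\Y_j$. The maximum of $v^\iota+\langle x,\cdot\rangle$ over $\Y_j$ exceeds the maximum over $\Y_{j-1}$ exactly when $x\notin E_j^\iota$. By nestedness, $\mathsf T_{v^\iota}$ sends almost every $x\in E^\iota_{j+1}\setminus E_j^\iota$ to the point of $\Y_j$ nearest to $x$ in angle. In particular, $q$ charges every point of $\Y$.

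The two maps differ only on the $n$ disjoint strips $E_j^1\setminus E_j^0$. On the $j$-th strip, $\mathsf T_{v^0}\in\Y_j$ and $\mathsf T_{v^1}\in\Y_{j-1}$. By rotational symmetry, this strip removes mass $\delta/k$ from each point of $\Y_j$ and adds $\delta/k$ to each point of $\Y_{j-1}$. These changes cancel except on $\Y_0$ and $\Y_n$. Hence $\|(\mathsf T_{v^1})_\#p-q\|_1=2\delta$.

Points of consecutive polygons differ in angle by at least $\pi/k$, so their distance is at least $R_0\sin(\pi/k)\ge2R_0/k$. Therefore
\[
\E|\mathsf T_{v^1}-\mathsf T_{v^0}|\ge n\delta\cdot\frac{2R_0}k=2R_0\,\delta\sqrt{\frac{\log(1/\delta)}{\log1000}} .
\]
For each $k$, choose $\epsilon$ so small that both quantities in~\eqref{eq:limit} are within a factor $2$ of their limits. Letting $k\to\infty$ proves (b).

\paragraph{Part (c).}
Let $y_i=(i/N,(-1)^i)$ for $1\le i\le N$. Define $v^\iota$ by $v^\iota_{i+1}-v^\iota_i=-t_i^\iota/N$, where $t_i^\iota=-1+2(i-\iota)/N$. Then $y_{i+1}$ is preferred to $y_i$ exactly when $x>t_i^\iota$. Cut $[-1,1]$ into $N$ equal intervals. On the $i$-th interval, $\mathsf T_{v^0}=y_i$ and $\mathsf T_{v^1}=y_{\min(i+1,N)}$. The two limits in~\eqref{eq:limit} are therefore $2/N$ and at least $2(1-1/N)$. Taking $\epsilon$ small for each $N\ge3$, and letting $N\to\infty$, proves (c).\qed

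\end{document}
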